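\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\title{Agnostic Halfspace Learning with a Privacy Cost\\ Linear in the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an efficient proper agnostic learner for halfspaces under Gaussian marginals that satisfies pure $\eps$-differential privacy. For small excess error $\alpha$ and large dimension $d$, it uses $d^{(\pi/32+o(1))/\alpha^2}+\widetilde O(d/(\eps\alpha^3))$ samples. The earlier efficient learners of Racca, Sanyal and Singhal satisfy approximate privacy and have a privacy term of $d^{\Theta(1/\alpha^2)}/\eps$. Our privacy term is optimal in $d$ and $\eps$. Our statistical term is at most about the square root of theirs, and we prove a statistical query lower bound with the same constant $\pi/32$.
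\end{abstract}

\section{Introduction}

A halfspace on $\R^d$ is a classifier of the form $\sgn(w\cdot x+t)$. An \emph{agnostic} learner receives samples from a distribution $P$ on $\R^d\times\{\pm1\}$ with arbitrary labels, and must find a classifier $h$ with
\[
\err_P(h)\le\OPT+\alpha,
\]
where $\OPT$ is the least error of a halfspace. The learner is \emph{proper} if $h$ is itself a halfspace. It is $(\eps,\delta)$-differentially private (DP)~\cite{DMNS} if replacing one example increases the probability of any set of outputs by at most a factor $e^\eps$ and an additive $\delta$. The case $\delta=0$ is called \emph{pure} DP, or $\eps$-DP.

We study the case where the marginal of $P$ on $\R^d$ is standard Gaussian. Without privacy, $L_1$ regression on the $D_p=\binom{d+p}{p}$ monomials of degree at most $p=\Theta(\alpha^{-2})$ gives an improper learner~\cite{KKMS,DKN}. This order of the exponent is necessary for statistical query (SQ) algorithms~\cite{DKPZ}. Diakonikolas et al.~\cite{DKKTZ} obtained a proper learner by searching a low-dimensional subspace. The fastest proper learner we know of, due to Tikhonov and Vasilyan~\cite{TV}, takes time $d^{O(1/\alpha^2)}+(1/\alpha)^{O(1/\alpha^{2.5})}$.

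Racca, Sanyal and Singhal~\cite{RSS} recently gave the first efficient private learners. These are $(\eps,\delta)$-DP and use $\widetilde O(D_p/\alpha^2+D_p/(\eps\alpha))$ samples, so privacy is free when $\eps\ge\alpha$. They release an entire polynomial, and pay for each of its $D_p$ coefficients. By contrast, the exponential mechanism~\cite{MT} on a cover of all halfspaces has a privacy term linear in $d$, but enumerating the cover takes exponential time. This suggests the following question.
\begin{quote}
\emph{Can an efficient agnostic learner pay for privacy only in proportion to the $d$ parameters of a halfspace?}
\end{quote}

\subsection*{Our Results}

We answer this question affirmatively, and also reduce the statistical term. Table~\ref{tab} gives the comparison with~\cite{RSS}.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}lllll@{}}
\toprule
\textbf{Result}&\textbf{Learner}&\textbf{Privacy}&\textbf{Samples $\widetilde O(\cdot)$}&\textbf{Time}\\
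\midrule
\cite[Thm.~2.1]{RSS}&Improper&$(\eps,\delta)$&$\dfrac{D_p}{\alpha^2}+\dfrac{D_p}{\eps\alpha}$&$\mathrm{poly}(n)$\\[9pt]
\cite[Thm.~3.1]{RSS}&Proper&$(\eps,\delta)$&$\dfrac{D_p}{\alpha^2}+\dfrac{D_p}{\eps\alpha}+\dfrac1{\alpha^6}+\dfrac1{\eps\alpha^5}$&$\mathrm{poly}(n)\,(1/\alpha)^{O(1/\alpha^4)}$\\[9pt]
Theorem~\ref{thm:main}&Proper&Pure&$D_p^{1/2+\zeta}+\dfrac d{\eps\alpha^3}$&$\mathrm{poly}(n)$\\[5pt]
\bottomrule
\end{tabular}
\caption{\small Learning to error $\OPT+\alpha$ in the regime $d\ge C\alpha^{-5}$ of the two earlier theorems. Here $p$ is their regression degree, $\zeta>0$ is any constant, and $\alpha$ is small in terms of $\zeta$. Remark~\ref{rem:compare} derives the last row.}
\label{tab}
\end{table}

\medskip\noindent\textbf{Agnostic proper learning.}
In Section~\ref{sec:main} we give an $\eps$-DP proper learner that works in every dimension. For any fixed $\zeta>0$ and small $\alpha$, its sample size is
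\[
n=\widetilde O\Bigl(2^{O(m)}D_m+\frac d{\eps\alpha^3}\Bigr),\qquad m=\Bigl\lceil\frac{(1+\zeta)\pi}{32\alpha^2}\Bigr\rceil .
\]
The learner privately builds a subspace of dimension $O(\alpha^{-2})$ that contains the normal of a near-optimal halfspace. The corresponding dimension is $O(\alpha^{-4})$ in~\cite{RSS} and $O(\alpha^{-2.5})$ in~\cite{TV}. For constant $\eps$ and confidence, the running time is $d^{O(1/\alpha^2)}$ for all $d\ge2$. This removes the second term of the non-private bound in~\cite{TV}.

\medskip\noindent\textbf{Lower bounds.}
In Section~\ref{sec:lower} we show that $\pi/32$ is also the constant in the SQ lower bound, even for improper learners without privacy. A standard packing argument shows that every $\eps$-DP learner needs $\Omega(d/(\eps\alpha))$ samples. A gap of $\widetilde O(\alpha^{-2})$ therefore remains in the privacy term.

\medskip\noindent\textbf{Notation.}
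Inner products $\ip fg$ and norms $\|f\|_q$ of functions are taken under $\mathcal N(0,I_d)$, and $|\cdot|$ is the Euclidean norm. We put $r(x)=\E[Y\mid X=x]$, so that $|r|\le1$ and $\err_P(h)=(1-\ip rh)/2$. For a subspace $V$, $x_V$ is the projection of $x$ onto $V$, and $E_V$ is conditional expectation given $X_V$. For a unit vector $\xi$, the operator $A_\xi=E_{\xi^\perp}$ averages out the direction $\xi$. The letter $Z$ denotes a standard normal variable. The notation $\widetilde O$ hides factors polylogarithmic in $d$, $1/\alpha$, $1/\eps$, $1/\delta$ and $1/\beta$, where $\beta$ is the failure probability. As in~\cite{RSS}, time is measured in arithmetic operations.

\section{Private Proper Agnostic Learning}\label{sec:main}

We follow the outline of~\cite{DKKTZ,RSS}: find a subspace from an influence matrix, cover the halfspaces with normals in it, and select one. There are three changes. First, the polynomial that summarizes the labels is never released. It is a variable in a convex program, and we release only a matrix that bounds its influence matrix. Second, the program compares the polynomial with the data through quadratic forms, which lowers the degree of the features. Third, we grow the subspace over several rounds, each conditioning on the directions already found.

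\begin{theorem}[Pure DP proper agnostic learner]\label{thm:main}
For every $\zeta\in(0,1)$ there is $\alpha_0>0$ such that the following holds. Let $d\ge1$, $\alpha\in(0,\alpha_0]$, $\beta\in(0,1/2]$ and $\eps\in(0,1]$, and set $m=\lceil(1+\zeta)\pi/(32\alpha^2)\rceil$. Algorithm~\ref{alg:main} is $\eps$-DP. If $P$ has marginal $\mathcal N(0,I_d)$, then from
\[
n=2^{O(m)}\binom{d+m}{m}\log\frac{2d}\beta
+O\Bigl(\frac{\bigl(d+\log\frac1{\alpha\beta}\bigr)\log\frac1\alpha}{\eps\alpha^3}\Bigr)
\]
i.i.d.\ samples it outputs a halfspace $h$ with $\err_P(h)\le\OPT+\alpha$, with probability at least $1-\beta$. On every input it runs in time $\mathrm{poly}(n)\cdot(1/\alpha)^{O(\min\{d,\alpha^{-2}\})}$. The hidden constants depend only on $\zeta$.
\end{theorem}

Larger values of $\alpha$ are handled by running the algorithm with $\alpha_0$. Since $D_m\le(e(d+m)/m)^m$, we have $2^{O(m)}D_m\le d^m$ once $d$ and $m$ exceed a constant. Privacy is free, up to logarithms, as soon as $\eps\ge d/D_m$.

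If $d\ge\alpha^{-3}$, then $n\ge(d/m)^m\ge\alpha^{-m}$, so the time is $\mathrm{poly}(n)$. For every $d\ge2$ the last factor in the time bound is $d^{O(1/\alpha^2)}$. This is immediate for $d\ge1/\alpha$, and for smaller $d$ it follows from $d\log(1/\alpha)\le\alpha^{-2}$.

\subsection{The Algorithm}

Define $\kappa>0$ by $(1+\kappa)^3=1+\zeta$. We choose $c>0$ small in terms of $\kappa$, and then $\alpha_0$ small in terms of both. In the expression $O(c\alpha)$ the hidden constant is always universal. Set
\[
\lambda=\frac{(1+\kappa)\sqrt{\pi/8}}\alpha,\qquad
\eta=\frac{c\alpha}{\log(1/\alpha)},\qquad
J=\Bigl\lceil\log_2\frac1{c\alpha}\Bigr\rceil,\qquad
\tau_j=c^32^j\alpha^2\quad(0\le j<J).
\]
Then $\tau_j\le1$, and the bandwidth $\lambda$ satisfies
\begin{equation}\label{eq:lambda}
\frac{\lambda^2}4\le\frac m{1+\kappa},\qquad \frac{\sqrt{\pi/2}}\lambda=\frac{2\alpha}{1+\kappa}.
\end{equation}

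\begin{algorithm}[ht]
\caption{Pure DP proper learning of Gaussian halfspaces}\label{alg:main}
\begin{algorithmic}[1]
\State Split the sample into blocks $S_0,\dots,S_{J-1},S_{\rm val}$ of the sizes given in Section~\ref{sec:together}.
\State $V_0\gets\{0\}$.
\For{$j=0,\dots,J-1$}
\State $V_{j+1}\gets\textsc{Refine}(S_j,V_j,\tau_j,\beta/(10J))$. \Comment{Algorithm~\ref{alg:refine}}
\EndFor
\State Let $\mathcal H$ be a $c\alpha$-cover of the halfspaces with normals in $V_J$ (Fact~\ref{fact:select}).
\State \Return $h\in\mathcal H$ with probability proportional to $\exp\bigl(-\frac\eps2\sum_{(x,y)\in S_{\rm val}}\mathbf 1\{h(x)\ne y\}\bigr)$.
\end{algorithmic}
\end{algorithm}

To say what one round achieves, fix a subspace $V$. For $f\in L_2$, let $f_K$ be the part of its Hermite expansion that has degree exactly $K$ in the coordinates of $V^\perp$, with any degree in those of $V$. For a polynomial $\rho$, define the \emph{conditional influence matrix} on $V^\perp$ by
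\[
M_V(\rho)=\sum_{K\ge1}\frac1K\,\E\bigl[\nabla_{V^\perp}\rho_K\,(\nabla_{V^\perp}\rho_K)^\top\bigr].
\]
For a unit vector $\xi\perp V$, let $f_{K,i}$ be the part of $f_K$ of Hermite degree exactly $i$ in $\xi\cdot x$. The normalized Hermite polynomials satisfy $H_i'=\sqrt i\,H_{i-1}$. Hence
\begin{equation}\label{eq:influence}
\xi^\top M_V(\rho)\,\xi=\sum_{K\ge i\ge1}\frac iK\|\rho_{K,i}\|_2^2,\qquad
\tr M_V(\rho)=\sum_{K\ge1}\|\rho_K\|_2^2\le\|\rho\|_2^2 .
\end{equation}
We also use the set of frequencies
\[
\Omega_V=\{\omega\in\R^d:|\omega|\le2\lambda,\ |\omega_{V^\perp}|\le\lambda\}.
\]

\begin{definition}\label{def:refine}
A subspace $V'\supseteq V$ is a \emph{$\tau$-refinement} of $V$ if $V'=\R^d$, or if there is a polynomial $\rho$ with $\|\rho\|_2\le1$ such that
\begin{enumerate}
\item[(a)] $|\ip{r-\rho}{\cos(\omega\cdot x+t)}|\le30\eta$ for all $\omega\in\Omega_V$ and $t\in\R$;
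\item[(b)] $\xi^\top M_V(\rho)\,\xi\le4\tau$ for all unit vectors $\xi\perp V'$.
\end{enumerate}
\end{definition}

The theorem rests on two propositions. The first says that refinements can be found privately, and the second that $J$ of them suffice.

\begin{proposition}\label{prop:refine}
Fix a subspace $V$, $\tau\in(0,1]$ and $\beta_0\in(0,1/2)$, and put $\bar D=2^{\dim V+4m}D_m$. Algorithm~\ref{alg:refine} is $\eps$-DP and returns a subspace $V'\supseteq V$ with $\dim V'\le\dim V+\lceil5/\tau\rceil$. On $n_0$ examples it runs in time $\mathrm{poly}(n_0,\bar D,1/\tau,\log(1/\eps\beta_0))$. If the examples are i.i.d.\ from $P$ and
\begin{equation}\label{eq:block}
n_0\ge\frac{C\bar D\log(\bar D/\beta_0)}{\eta^3}+\frac{36\,(d+1+\log(2/\beta_0))}{\eps\eta\tau}
\end{equation}
for a universal constant $C$, then $V'$ is a $\tau$-refinement of $V$ with probability at least $1-5\beta_0$.
\end{proposition}

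\begin{proposition}\label{prop:structure}
Suppose that $V_0=\{0\}$ and that $V_{j+1}$ is a $\tau_j$-refinement of $V_j$ for each $j<J$. Then for every halfspace $h$ there is a halfspace $h'$, possibly constant, with normal in $V_J$ and
\[
\err_P(h')\le\err_P(h)+\frac\alpha{1+\kappa}+O(c\alpha).
\]
\end{proposition}

\subsection{Constructing a convex score with sensitivity one}\label{sec:score}

Fix $V$, $\tau$ and a dataset $S=((x_i,y_i))_{i\le n_0}$. Let $\phi(x)\in\R^D$ list the orthonormal Hermite polynomials that have degree at most $4m$ in $x_V$ and at most $m$ in $x_{V^\perp}$. Then $D\le\binom{\dim V+4m}{4m}D_m\le\bar D$. We truncate the features by setting
\[
\bar\phi(x)=\phi(x)\,\mathbf 1\{|\phi(x)|^2\le D/\eta\}.
\]

Put $\ell=500m$. Let $\mathcal K$ be the compact convex set of polynomials $\rho$ of degree at most $2\ell$ such that
\begin{equation}\label{eq:K}
\|\rho\|_2\le1,\qquad |\ip\rho{f^2}|\le\|f\|_2^2\quad\text{for all polynomials $f$ of degree at most $\ell$}.
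\end{equation}
This is a semidefinite relaxation of the condition $|\rho|\le1$. For a symmetric matrix $M\succeq-\tau I$ on $V^\perp$, define the \emph{score} $\Delta_S(M)$ as the minimum of $\sum_i(1-a_i)$ over $a\in[0,1]^{n_0}$ and $\rho\in\mathcal K$, subject to
\begin{align}
M_V(\rho)&\preceq M+\tau I,\label{eq:c1}\\
\frac1{n_0}\sum_{i:\,y_i=y}a_i\,\bar\phi(x_i)\bar\phi(x_i)^\top&\preceq\E\Bigl[\frac{1+y\rho}2\,\phi\phi^\top\Bigr]+\eta I\qquad(y=\pm1).\label{eq:c2}
\end{align}
Thus the score counts the examples that must be discarded before the rest are explained by a polynomial whose influence is bounded by $M+\tau I$. Scores of this kind come from~\cite{HKM,HKMN}.

\begin{lemma}\label{lem:score}
For every $S$, the function $\Delta_S$ is convex, takes values in $[0,n_0]$, and is $(n_0/\tau)$-Lipschitz in operator norm on $\{M\succeq0\}$. Replacing one example changes it by at most $1$.
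\end{lemma}

\begin{proof}
The pair $(a,\rho)=(0,0)$ is always feasible, which gives the range. We can write $M_V(\rho)=R(\rho)R(\rho)^\top$, where the rows of $R(\rho)$ are the Hermite coefficient vectors of the coordinates of $\nabla_{V^\perp}\sum_{K\ge1}K^{-1/2}\rho_K$. The map $R$ is linear. By the Schur complement, \eqref{eq:c1} is a linear matrix inequality in $(\rho,M)$. So the feasible set is jointly convex in $(a,\rho,M)$, and $\Delta_S$ is convex.

Let $M,M'\succeq0$ be at distance $s>0$. The matrix $M''=M'+(\tau/s)(M'-M)$ lies in the domain, and $M'=(\tau M+sM'')/(s+\tau)$. Convexity gives $\Delta_S(M')-\Delta_S(M)\le sn_0/\tau$.

Finally, if the $i$th example is replaced, any feasible solution stays feasible after setting $a_i=0$. This raises the objective by at most $1$.
\end{proof}

Call $S$ \emph{good} if the following hold for $y=\pm1$ and all $z\in\R^D$ with $|z|\le1$:
\begin{align}
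\frac1{n_0}\sum_{i:\,y_i=y}\bar\phi(x_i)\bar\phi(x_i)^\top&\preceq\E\Bigl[\frac{1+yr}2\,\phi\phi^\top\Bigr]+\eta I,\label{eq:g1}\\
\frac1{n_0}\sum_{i:\,y_i=y}\min\{1,(z\cdot\bar\phi(x_i))^2\}&\ge\E\Bigl[\frac{1+yr}2\min\{1,(z\cdot\phi)^2\}\Bigr]-2\eta.\label{eq:g2}
\end{align}

\begin{lemma}\label{lem:good}
An i.i.d.\ sample whose size satisfies \eqref{eq:block} is good with probability at least $1-\beta_0$.
\end{lemma}

This is a routine concentration bound, proved in Appendix~\ref{app:upper}. The next lemma explains the choice of $m$. A cosine of frequency $\lambda$ has its Hermite weight near degree $\lambda^2$. However, it is an affine function of the square of a cosine of frequency $\lambda/2$, whose weight lies near degree $\lambda^2/4$.

\begin{lemma}\label{lem:sound}
Let $S$ be good.
\begin{enumerate}
\item[(i)] There is $M^\star\succeq0$ with $\tr M^\star\le1$ such that $\Delta_S(M)=0$ for all $M\succeq M^\star$.
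\item[(ii)] If $\rho\in\mathcal K$ and $a\in[0,1]^{n_0}$ satisfy \eqref{eq:c2} and $\sum_i(1-a_i)\le\eta n_0$, then $\rho$ satisfies Definition~\ref{def:refine}(a).
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\rho^\star$ be the orthogonal projection of $r$ onto polynomials of degree at most $2\ell$. Then $\|\rho^\star\|_2\le1$, and $\ip{\rho^\star}{f^2}=\ip r{f^2}$ whenever $\deg f\le\ell$. So $\rho^\star\in\mathcal K$. The features have degree at most $5m\le\ell$, so \eqref{eq:g1} is exactly \eqref{eq:c2} for $\rho^\star$ with all $a_i=1$. Take $M^\star=M_V(\rho^\star)$ and use \eqref{eq:influence}.

(ii) Fix $\omega\in\Omega_V$ and $t\in\R$. Let $s(x)=\cos((\omega\cdot x+t)/2)$, and let $f=z\cdot\phi$ be its orthogonal projection onto the span of the features. Note that $|z|\le1$.

We first show that $f$ is close to $s$. For $u\in\R^d$, the Hermite coefficient of $e^{\mathrm iu\cdot x}$ at the multi-index $(k_j)$ has squared modulus $\prod_je^{-u_j^2}u_j^{2k_j}/k_j!$. This is a product of Poisson probabilities. With $u=\omega/2$ we get
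\[
\|s-f\|_2^2\le\Pr[\mathrm{Poi}(\lambda^2)>4m]+\Pr[\mathrm{Poi}(\lambda^2/4)>m]\le2e^{-\Omega(\kappa^2m)},
\]
by \eqref{eq:lambda} and the Chernoff bound.

Next, let $T$ be the Taylor polynomial of $s$ of degree $\ell-1$. Using $\ell!\ge(\ell/e)^\ell$, $\E Z^{4\ell}\le(4\ell)^{2\ell}$ and $|\omega|\le4\sqrt m$, we obtain
\[
\|s-T\|_4\le\frac{(|\omega|/2)^\ell(4\ell)^{\ell/2}}{\ell!}\le\Bigl(\frac{e|\omega|}{\sqrt\ell}\Bigr)^\ell\le2^{-\ell}.
\]
Put $\nu=\|s-f\|_2+2^{-\ell}$. Then $\nu=o(\eta)$ as $\alpha\to0$, uniformly in $\omega$, $t$ and $d$. By \eqref{eq:K}, the symmetric bilinear form $(f_1,f_2)\mapsto\ip\rho{f_1f_2}$ has norm at most $1$ on polynomials of degree at most $\ell$. Together with $\|\rho\|_2\le1$, this gives
\[
|\ip\rho{f^2-s^2}|\le\|f-T\|_2\|f+T\|_2+\|T-s\|_4\|T+s\|_4=O(\nu).
\]
The same holds with the constant $1$ in place of $\rho$. Testing \eqref{eq:c2} on $z$ therefore yields
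\[
\frac1{n_0}\sum_{i:\,y_i=y}a_i(z\cdot\bar\phi(x_i))^2\le\tfrac12\ip{1+y\rho}{s^2}+\eta+O(\nu).
\]
For a lower bound, note that $a_iu^2\ge\min\{1,u^2\}-(1-a_i)$ for real $u$, and that $|\min\{1,f^2\}-s^2|\le2|f-s|$. By \eqref{eq:g2},
\[
\frac1{n_0}\sum_{i:\,y_i=y}a_i(z\cdot\bar\phi(x_i))^2\ge\tfrac12\ip{1+yr}{s^2}-3\eta-2\nu .
\]
Comparing the two bounds for both values of $y$ gives $|\ip{r-\rho}{s^2}|\le10\eta$. The case $\omega=0$, $t=0$ gives $|\ip{r-\rho}1|\le10\eta$. The claim follows from $\cos(\omega\cdot x+t)=2s^2-1$.
\end{proof}

\subsection{Releasing a subspace}

The score is a function of about $d^2/2$ variables, so the usual volume analysis of the exponential mechanism would give a privacy term quadratic in $d$. We avoid this by using the base measure $e^{-L\tr M}\,dM$ on the positive semidefinite cone. This measure gives the set $\{M\succeq M^\star\}$ probability exactly $e^{-L\tr M^\star}$. It is also a Wishart law, and its eigenvalues are typically below $\tau$ already for $L$ of order $d/\tau$.

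Write matrices in a fixed orthonormal basis of $V^\perp$. Let $\mathcal M=\{M\succeq0:\tr M\le d+1\}$, and let $\Gamma$ be the finite set of symmetric matrices with entries in $(\tau/d)\mathbb Z\cap[-d-1,d+1]$.

\begin{algorithm}[ht]
\caption{$\textsc{Refine}(S,V,\tau,\beta_0)$}\label{alg:refine}
\begin{algorithmic}[1]
\State Set $B=d+1+\log(2/\beta_0)$, $L=8B/\tau$ and $k=\lceil5/\tau\rceil$. If $\dim V^\perp\le k$, \Return $\R^d$.
\State Sample $M\in\mathcal M$, up to total variation error $\delta_0=\eps\beta_0/(10|\Gamma|)$, from the density
\[
\pi_S(M)\propto\exp\bigl(-L\tr M-\tfrac\eps4\Delta_S(M)\bigr).
\]
\State Round the entries of $M$ toward zero to get $\widehat M\in\Gamma$.
\State With probability $\beta_0$, replace $\widehat M$ by a uniformly random element of $\Gamma$.
\State \Return the sum of $V$ and the span of the top $k$ eigenvectors of $\widehat M$.
\end{algorithmic}
\end{algorithm}

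\begin{lemma}\label{lem:wishart}
Let $S$ be good, with size as in \eqref{eq:block}, and let $M\sim\pi_S$. With probability at least $1-2\beta_0$, we have $\Delta_S(M)\le\eta n_0$ and the $k$th largest eigenvalue of $M$ is at most $\tau$.
\end{lemma}

\begin{proof}
Put $d'=\dim V^\perp$, and let $G$ be a $d'\times(d'+1)$ matrix of independent standard normals. By Fact~\ref{fact:gauss}, the law $\Pi$ of $GG^\top/(2L)$ has density proportional to $e^{-L\tr M}$ on $\{M\succeq0\}$. Its expected trace is $d'(d'+1)/(2L)\le d/2$. So $\mathcal M_0=\{M\succeq0:\tr M\le d\}$ has $\Pi(\mathcal M_0)\ge1/2$. The translate $M^\star+\mathcal M_0$ lies in $\mathcal M$, and the score vanishes on it by Lemma~\ref{lem:sound}(i). Hence
\[
\int_{\mathcal M}e^{-\eps\Delta_S/4}\,d\Pi\ge\Pi(M^\star+\mathcal M_0)=e^{-L\tr M^\star}\,\Pi(\mathcal M_0)\ge\tfrac12e^{-L}.
\]
It follows that every event $\mathcal E\subseteq\mathcal M$ satisfies
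\begin{equation}\label{eq:posterior}
\pi_S(\mathcal E)\le2e^L\int_{\mathcal E}e^{-\eps\Delta_S/4}\,d\Pi .
\end{equation}
By \eqref{eq:block}, $\eps\eta n_0/4\ge9B/\tau$. So the event $\Delta_S>\eta n_0$ has probability at most $2e^{-B/\tau}\le\beta_0$.

For the eigenvalue bound, let $F(G)$ be the Euclidean norm of the vector of the $k$ largest singular values of $G$. This is $1$-Lipschitz in Frobenius norm, and $\E F\le\sqrt k\,\E\|G\|_{\rm op}\le2\sqrt{kB}$. If the $k$th eigenvalue of $GG^\top/(2L)$ exceeds $\tau$, then $F(G)>\sqrt{2Lk\tau}=4\sqrt{kB}$. By Gaussian concentration this has probability at most $e^{-2kB}$. By \eqref{eq:posterior}, the corresponding probability under $\pi_S$ is at most $2e^{L-2kB}\le2e^{-2B/\tau}\le\beta_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:refine}]
The dimension bound is immediate, and we may assume $\dim V^\perp>k$.

For privacy, let $q_S$ be the law that $\widehat M$ would have under exact sampling from $\pi_S$, and let $\tilde q_S$ be its actual law. Since the score has sensitivity one, $q_S\le e^{\eps/2}q_{S'}$ for neighboring datasets. At every point of $\Gamma$ we have $q_S\ge\beta_0/|\Gamma|$, and so $|\tilde q_S-q_S|\le\delta_0\le(\eps/10)q_S$. Therefore
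\[
\tilde q_S\le e^{\eps/2}\,\frac{1+\eps/10}{1-\eps/10}\,\tilde q_{S'}\le e^\eps\tilde q_{S'}.
\]
The output is a function of $\widehat M$, so it is $\eps$-DP. No assumption on $S$ was used.

For accuracy, with probability at least $1-5\beta_0$ the sample is good, $M$ satisfies both conclusions of Lemma~\ref{lem:wishart}, and $\widehat M$ is not replaced. This count includes the sampling error $\delta_0\le\beta_0$. Let $(a,\rho)$ attain $\Delta_S(M)$. Condition (a) holds by Lemma~\ref{lem:sound}(ii). Rounding moves $M$ by at most $\tau$ in operator norm. So the $k$th eigenvalue of $\widehat M$ is at most $2\tau$, and \eqref{eq:c1} gives $M_V(\rho)\preceq\widehat M+2\tau I$. This proves condition (b).

The density $\pi_S$ is log-concave by Lemma~\ref{lem:score}, and the score is the value of a semidefinite program. The running time is verified in Appendix~\ref{app:upper}.
\end{proof}

\subsection{Finding a near-optimal halfspace in the subspace}

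We need two lemmas. The first describes the classical best $L_1$ approximation of the sign function with bounded frequencies (see~\cite{Vaaler}). A proof is included in Appendix~\ref{app:upper}.

\begin{lemma}\label{lem:band}
For $\Lambda>0$, let $g_\Lambda(z)=\frac1\Lambda\int_0^\Lambda\cot\bigl(\frac{\pi u}{2\Lambda}\bigr)\sin(uz)\,du$. Then $e_\Lambda=\sgn-g_\Lambda$ is odd and satisfies
\[
\int_\R|e_\Lambda(z)|\,dz=\frac\pi\Lambda,\qquad|e_\Lambda(z)|\le\min\Bigl\{1,\frac2{\Lambda^2z^2}\Bigr\}.
\]
\end{lemma}

The second lemma is the reason for the weights $1/K$ in $M_V$. If a direction carries a constant fraction of the part of $w$ outside $V$, then the cost of averaging it out does not depend on the degree.

\begin{lemma}\label{lem:ridge}
Let $g\in L_2$ be a function of $w\cdot x$, and let $\xi\perp V$ be a unit vector with $w\cdot\xi\ge|w_{V^\perp}|/2>0$. Then every polynomial $\rho$ satisfies
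\[
|\ip\rho{g-A_\xi g}|\le\sqrt{8\,\xi^\top M_V(\rho)\,\xi}\;\|g-E_Vg\|_2 .
\]
\end{lemma}

\begin{proof}
Put $v=w_{V^\perp}/|w_{V^\perp}|$ and $s=(v\cdot\xi)^2\ge1/4$. Since $g$ depends only on $x_V$ and $v\cdot x$, each $g_K$ is a function of $x_V$ times $H_K(v\cdot x)$. The Hermite addition formula reads
\[
H_K(\sqrt s\,z+\sqrt{1-s}\,z')=\sum_{i=0}^K\sqrt{b_{K,i}}\,H_i(z)H_{K-i}(z'),\qquad b_{K,i}=\binom Kis^i(1-s)^{K-i}.
\]
It gives $\|g_{K,i}\|_2^2=b_{K,i}\|g_K\|_2^2$. Moreover,
\[
\sum_{i\ge1}\frac Ki\,b_{K,i}\le2K\sum_{i\ge0}\frac{b_{K,i}}{i+1}\le\frac{2K}{(K+1)s}\le8 .
\]
Now $g-A_\xi g=\sum_{K\ge i\ge1}g_{K,i}$. By Cauchy--Schwarz and \eqref{eq:influence},
\[
\ip\rho{g-A_\xi g}^2\le\Bigl(\sum_{K\ge i\ge1}\frac iK\|\rho_{K,i}\|_2^2\Bigr)\Bigl(\sum_{K\ge i\ge1}\frac Ki\|g_{K,i}\|_2^2\Bigr)\le8\,\xi^\top M_V(\rho)\,\xi\sum_{K\ge1}\|g_K\|_2^2 .
\]
The last sum equals $\|g-E_Vg\|_2^2$.
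\end{proof}

The proof of Proposition~\ref{prop:structure} follows the distance from the normal $w$ to $V_j$. Either it stays below $2^{-j}$ throughout, or Lemma~\ref{lem:ridge} applies in the first round where it fails to.

\begin{proof}[Proof of Proposition~\ref{prop:structure}]
We may assume that $V_J\ne\R^d$ and $h(x)=\sgn(w\cdot x+t)$ with $|w|=1$. For any subspace $V$, the function $E_Vh$ is a mixture of halfspaces with normal $w_V$. It therefore suffices to find $i\le J$ such that
\begin{equation}\label{eq:goal}
\ip r{h-E_{V_i}h}\le\frac{2\alpha}{1+\kappa}+O(c\alpha).
\end{equation}
Let $\theta_j=|w_{V_j^\perp}|$, so that $\theta_0=1$. If $\theta_J\le2^{-J}\le c\alpha$, then \eqref{eq:goal} holds for $i=J$ by Fact~\ref{fact:noise}.

Otherwise, let $j<J$ be the first index with $\theta_{j+1}>2^{-j-1}$. Then $\theta_j\le2^{-j}$. Write $w=w'+\theta_{j+1}\xi$, where $w'\in V_{j+1}$ and $\xi\perp V_{j+1}$ is a unit vector. We have $E_{V_{j+1}}h=A_\xi h$ and $w\cdot\xi\ge\theta_j/2$. Let $\rho$ be the polynomial from Definition~\ref{def:refine} for the pair $V_j\subseteq V_{j+1}$.

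Take $\Lambda=\lambda$ if $j=0$, and $\Lambda=2\lambda$ if $j\ge1$. In both cases $\Lambda\theta_j\le\lambda$. With $g(x)=g_\Lambda(w\cdot x+t)$, decompose
\begin{equation}\label{eq:three}
\ip r{h-A_\xi h}=\ip r{(I-A_\xi)(h-g)}+\ip{r-\rho}{(I-A_\xi)g}+\ip\rho{(I-A_\xi)g}.
\end{equation}

\emph{First term.} The standard normal density is at most $1/\sqrt{2\pi}$, so $\|h-g\|_1\le\sqrt{\pi/2}/\Lambda$ by Lemma~\ref{lem:band}. If $j\ge1$, the first term is at most $2\|h-g\|_1\le2\alpha/(1+\kappa)$, by \eqref{eq:lambda}.

If $j=0$, then $\|h-g\|_1\le2\alpha/(1+\kappa)$, and we claim that $A_\xi(h-g)$ is negligible. Fix $x$, and let $\psi$ be the density of $w'\cdot x+t+\theta_1Z$. Since $\theta_1>1/2$, we have $0\le\psi\le1$ and $|\psi'|\le1$. Because $e_\lambda$ has integral zero,
\[
|A_\xi(h-g)(x)|=\Bigl|\int e_\lambda(z)\bigl(\psi(z)-\psi(0)\bigr)dz\Bigr|\le\int|e_\lambda(z)|\min\{1,|z|\}\,dz=O\Bigl(\frac{\log\lambda}{\lambda^2}\Bigr).
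\]
This is at most $c\alpha$ for $\alpha\le\alpha_0$. In both cases the first term is at most $2\alpha/(1+\kappa)+c\alpha$.

\emph{Second term.} For $0<u\le\Lambda$, let $s_u(x)=\sin(u(w\cdot x+t))$. Then
\[
(I-A_\xi)s_u=s_u-e^{-u^2\theta_{j+1}^2/2}\sin(u(w'\cdot x+t)).
\]
Both $uw$ and $uw'$ have length at most $2\lambda$, and their components in $V_j^\perp$ have length at most $\Lambda\theta_j\le\lambda$. So both lie in $\Omega_{V_j}$, and condition (a) gives $|\ip{r-\rho}{(I-A_\xi)s_u}|\le60\eta$. This quantity is also at most $2u$, since $\|r-\rho\|_2\le2$ and $\|(I-A_\xi)s_u\|_2\le u$ by the Gaussian Poincar\'e inequality. The weight in the definition of $g_\Lambda$ lies between $0$ and $2/(\pi u)$. Hence the second term is at most
\[
\int_0^\Lambda\frac2{\pi u}\min\{60\eta,2u\}\,du=O\bigl(\eta\log(\Lambda/\eta)\bigr)=O(c\alpha).
\]

\emph{Third term.} We have $\|h-g\|_2^2\le\|h-g\|_1\le2\alpha$. With Fact~\ref{fact:noise}, this gives $\|g-E_{V_j}g\|_2^2=O(2^{-j}+\alpha)$. By Lemma~\ref{lem:ridge} and condition (b), the square of the third term is
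\[
O\bigl(\tau_j(2^{-j}+\alpha)\bigr)=O(c^3\alpha^2+c^32^j\alpha^3)=O(c^2\alpha^2),
\]
where we used $2^j<1/(c\alpha)$.

Substituting the three bounds into \eqref{eq:three} proves \eqref{eq:goal} for $i=j+1$.
\end{proof}

\subsection{Putting It All Together}\label{sec:together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The thresholds $\tau_j$ grow geometrically. So on every run,
\[
\dim V_J\le k_{\max}:=\sum_{j<J}\lceil5/\tau_j\rceil=O(\alpha^{-2})=O(m).
\]
Give $S_j$ the size in \eqref{eq:block}, with $\tau=\tau_j$, $\beta_0=\beta/(10J)$, and $\dim V$ replaced by $k_{\max}$. Summed over $j$, the first terms of \eqref{eq:block} contribute $2^{O(m)}D_m\log(2d/\beta)$. The second terms contribute
\[
O\Bigl(\frac{d+\log(J/\beta)}{\eps\eta}\sum_{j<J}\frac1{\tau_j}\Bigr)=O\Bigl(\frac{(d+\log(J/\beta))\log(1/\alpha)}{\eps\alpha^3}\Bigr).
\]
By Fact~\ref{fact:select}, $\log|\mathcal H|=O(\min\{d,k_{\max}\}\log(1/\alpha))$. Using this bound on $|\mathcal H|$, give $S_{\rm val}$ the size required by that fact for accuracy $c\alpha$ and failure probability $\beta/2$. This is within the stated sample bound.

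The block sizes do not depend on the data. Each example is used by a single step, and that step is $\eps$-DP for every value of the earlier outputs. Hence the whole algorithm is $\eps$-DP.

The block $S_j$ is independent of $V_j$. By Proposition~\ref{prop:refine}, all $J$ rounds produce refinements with probability at least $1-\beta/2$. Proposition~\ref{prop:structure} and Fact~\ref{fact:select} then show that, with probability at least $1-\beta$, the output has error at most
\[
\OPT+\frac\alpha{1+\kappa}+O(c\alpha)\le\OPT+\alpha,
\]
provided $c$ is small in terms of $\kappa$. The calls to \textsc{Refine} take time $\mathrm{poly}(n)$, and the final selection takes time $\mathrm{poly}(n)\cdot|\mathcal H|$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We now examine the two terms of Theorem~\ref{thm:main}. The proofs are in Appendix~\ref{app:lower}.

An SQ algorithm may ask for $\E_P[F]$, for any $F$ with values in $[-1,1]$, and receives an answer accurate to within a tolerance $t$. Answering a general query from data takes on the order of $t^{-2}$ samples, so $t^{-2}$ is the usual counterpart of sample size in this model.

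\begin{theorem}[SQ lower bound]\label{thm:sq}
Fix $\zeta\in(0,1)$, let $\alpha$ be small in terms of $\zeta$, and let $d$ be large in terms of both. Suppose an SQ algorithm, possibly improper, achieves error $\OPT+\alpha$ with probability at least $1/2$ for every $P$ with marginal $\mathcal N(0,I_d)$. If its tolerance $t$ satisfies
\[
t^{-2}\le d^{(1-\zeta)\pi/(32\alpha^2)},
\]
then it makes at least $\exp(d^{\zeta/4})$ queries.
\end{theorem}

The proof uses the duality construction of~\cite{DKPZ}, together with the following estimate of the approximation degree.

\begin{lemma}\label{lem:degree}
As $p\to\infty$, $\displaystyle\inf_{\deg q\le p}\E|\sgn(Z)-q(Z)|\ge(1-o(1))\,\tfrac12\sqrt{\pi/p}$.
\end{lemma}

\begin{remark}\label{rem:compare}
The analysis of $L_1$ regression in~\cite{KKMS} needs a polynomial within $L_1$ distance $2\alpha$ of the halfspace, and the proofs in~\cite{RSS} ask for a closer one. By Lemma~\ref{lem:degree}, this forces $p\ge(1-o(1))\pi/(16\alpha^2)=(2-o(1))m/(1+\zeta)$, however the constants are tuned. For $d\ge\alpha^{-5}$ and any $k=\Theta(\alpha^{-2})$, we have $D_k=(d\alpha^2)^{(1+o(1))k}$ and $2^{O(k)}=D_k^{o(1)}$ as $\alpha\to0$. Hence $2^{O(m)}D_m\le D_p^{1/2+\zeta}$ for small $\alpha$, as stated in Table~\ref{tab}.
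\end{remark}

The bound on the privacy term holds regardless of running time.

\begin{proposition}\label{prop:packing}
Let $\alpha\le1/8$, and let $d$ exceed a universal constant. Any $\eps$-DP learner, possibly improper, that achieves error $\OPT+\alpha$ with probability at least $1/2$ for every $P$ with marginal $\mathcal N(0,I_d)$ needs $\Omega(d/(\eps\alpha))$ samples.
\end{proposition}

\section{Conclusion and Open Problems}

Under Gaussian marginals, the sample cost of efficient agnostic learning and the sample cost of privacy add rather than multiply, and the latter is linear in $d$ even for a proper learner with pure DP.

The right power of $\alpha$ in the privacy term of an efficient learner remains open; we have shown that it lies between $\alpha^{-1}$ and $\alpha^{-3}$, up to logarithms. Our evidence that the statistical term is optimal is confined to the SQ model. We have not improved the log-concave or semi-agnostic theorems of~\cite{RSS}. Lemma~\ref{lem:wishart} uses the marginal only through Lemma~\ref{lem:sound}(i), so an extension to log-concave marginals would mainly require substitutes for Lemmas~\ref{lem:sound} and~\ref{lem:ridge}.

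\appendix

\section{Other Related Work}

\paragraph{Subspace reductions.}
The use of an influence matrix for proper learning, and the device of averaging a halfspace along one missing direction, are due to~\cite{DKKTZ}. Growing a subspace by conditioning on known directions is common in work on multi-index models~\cite{DIKZ,LM}, and the halving of distances resembles localization~\cite{ABL}. Here the weights $1/K$ and the increasing thresholds $\tau_j$ are what bring the dimension down to $O(\alpha^{-2})$.

\paragraph{Moments and approximation.}
Arranging moments of order $k$ in a square matrix, so that about $d^{k/2}$ samples suffice, is the idea behind tensor unfolding~\cite{MR,LM}. Squares of polynomials are used as Gaussian $L_1$ approximators in~\cite{LMZ}, and smoothing with bounded frequencies in~\cite{DKN}. Lemma~\ref{lem:degree} belongs to the classical theory relating weighted polynomial approximation to approximation by entire functions~\cite{Ganzburg}. Its proof below is an argument of Mhaskar--Saff type~\cite{MS}.

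\paragraph{Private estimation.}
Scores that measure how much of the data must change underlie the reductions from privacy to robustness in~\cite{HKMN,AUZ}. The work closest to Algorithm~\ref{alg:refine} is that of Chen, Sridharan and Steurer~\cite{CSS}. In list-decodable mean estimation, they also extract a subspace from a convex relaxation at a pure DP cost linear in $d$. They do so by sampling a low-dimensional sketch and decoding it. We instead sample a full matrix and exploit the one-sided constraint \eqref{eq:c1}. Our base measure is related to the $K$-norm mechanism~\cite{HT} for the nuclear norm, which has been used for covariance estimation~\cite{dN}. Mixing with the uniform distribution to absorb sampling error is a standard device.

\section{Auxiliary Results}

\begin{fact}[Gaussian matrices]\label{fact:gauss}
Let $G$ be an $a\times b$ matrix of independent standard normals, with $b\ge a$. Then $GG^\top$ has density proportional to $(\det M)^{(b-a-1)/2}e^{-\tr M/2}$ on $\{M\succ0\}$, and $\E\|G\|_{\rm op}\le\sqrt a+\sqrt b$. If $F$ is $1$-Lipschitz in Frobenius norm, then $\Pr[F(G)>\E F+u]\le e^{-u^2/2}$ for all $u>0$.
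\end{fact}

\begin{fact}[Matrix Bernstein inequality~\cite{Tropp}]\label{fact:bernstein}
Let $W_1,\dots,W_n$ be i.i.d.\ symmetric $D\times D$ matrices with $0\preceq W_i\preceq RI$ and $\E W_i\preceq I$. For $\eta\in(0,1]$, their average is within $\eta$ of $\E W_1$ in operator norm with probability at least $1-2De^{-n\eta^2/(3R)}$.
\end{fact}

\begin{fact}[Noise sensitivity of halfspaces]\label{fact:noise}
Two jointly Gaussian standard normals with correlation $1-\theta^2$ fall on opposite sides of any fixed threshold with probability at most $\arccos(1-\theta^2)/\pi=O(\theta)$. Consequently, by resampling $X_{V^\perp}$, a halfspace $h$ with unit normal $w$ satisfies
\[
\|h-E_Vh\|_1=O(|w_{V^\perp}|),\qquad\|h-E_Vh\|_2^2=O(|w_{V^\perp}|).
\]
\end{fact}

\begin{fact}[Covering and selection; see~\cite{DKKTZ,MT} and {\cite[Appendix~B]{RSS}}]\label{fact:select}
For a subspace $V$ and $\gamma\in(0,1/2)$, one can list a set $\mathcal H$ of $(1/\gamma)^{O(\dim V+1)}$ halfspaces with the following property: every halfspace with normal in $V$, including the two constants, disagrees with some member of $\mathcal H$ on Gaussian measure at most $\gamma$.

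For any fixed finite $\mathcal H$, the selection rule in the last step of Algorithm~\ref{alg:main} is $\eps$-DP. Given $O\bigl(\log(|\mathcal H|/\beta)(\gamma^{-2}+(\eps\gamma)^{-1})\bigr)$ samples, it returns a member whose error is within $\gamma$ of the best in $\mathcal H$, with probability at least $1-\beta$.
\end{fact}

\begin{fact}[Log-concave sampling~\cite{AK,LV}]\label{fact:sample}
Let $\mathcal M\subset\R^N$ be a convex body of diameter at most $R$, given by a membership oracle and containing a known ball of radius $1/2$. Let $F$ be convex and $L_0$-Lipschitz on $\mathcal M$. One can sample within total variation distance $\delta_0$ of the density proportional to $e^{-F}$ using $\mathrm{poly}(N,R,L_0,\log(1/\delta_0))$ operations and evaluations of $F$, each to polynomially many bits.
\end{fact}

\section{Proofs for Proper Learning}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
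The matrices $W_i=\mathbf 1\{y_i=y\}\bar\phi(x_i)\bar\phi(x_i)^\top$ satisfy $0\preceq W_i\preceq(D/\eta)I$ and
\[
\E W_i\preceq\E\bigl[\tfrac{1+yr}2\,\phi\phi^\top\bigr]\preceq I.
\]
By Fact~\ref{fact:bernstein} and \eqref{eq:block}, inequality \eqref{eq:g1} holds for both labels with probability at least $1-\beta_0/2$.

The map $u\mapsto\min\{1,u^2\}$ is $2$-Lipschitz with values in $[0,1]$, and $\E|\bar\phi|^2\le D$. By symmetrization and contraction, the supremum over $|z|\le1$ of the deviation of the left side of \eqref{eq:g2} from its mean has expectation $O(\sqrt{D/n_0})$. By McDiarmid's inequality, this supremum is at most $\eta$ for both labels with probability at least $1-\beta_0/2$. Finally, $\Pr[\bar\phi\ne\phi]\le\eta$ by Markov's inequality. So replacing $\bar\phi$ by $\phi$ changes the mean by at most $\eta$.
\end{proof}

\begin{proof}[Running time in Proposition~\ref{prop:refine}]
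Every monomial of degree at most $2\ell=1000m$ is a product of $1000$ monomials of degree at most $m$, so $D_{2\ell}\le D_m^{1000}$. The semidefinite program defining $\Delta_S(M)$ therefore has size $\mathrm{poly}(n_0,\bar D)$. Its coefficients are computed from the truncated features and from Gaussian expectations of products of three Hermite polynomials, which have a closed form.

For $M\succeq0$, its feasible set is bounded and contains every pair $(a,\rho)$ with
\[
0\le a_i\le\eta^2/D\quad\text{for all }i,\qquad\|\rho\|_2\le3^{-\ell}\sqrt\tau .
\]
Indeed, hypercontractivity gives $\|f\|_4^2\le3^\ell\|f\|_2^2$ for $\deg f\le\ell$, so $\rho\in\mathcal K$. Constraint \eqref{eq:c1} holds because $\tr M_V(\rho)\le\tau$. In \eqref{eq:c2}, the left side is at most $\eta I$, and the expectation on the right is positive semidefinite because $\rho\in\mathcal K$. The ellipsoid method thus evaluates $\Delta_S(M)$ to $b$ bits in time $\mathrm{poly}(n_0,\bar D,\log(1/\tau),b)$, for every dataset $S$.

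In Frobenius norm, $\mathcal M$ contains the ball of radius $1/2$ around $I/2$ and has diameter $O(d)$. By Lemma~\ref{lem:score}, the function $L\tr M+\eps\Delta_S(M)/4$ is convex and $(L\sqrt d+n_0/\tau)$-Lipschitz on $\mathcal M$. Also $\log|\Gamma|=O(d^2\log(2d/\tau))$. Fact~\ref{fact:sample} now gives the stated running time.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:band}]
Since $g_\Lambda(z)=g_\pi(\Lambda z/\pi)$ is odd, it suffices to treat $\Lambda=\pi$ and $z>0$. We have $g_\pi(z)=\frac2\pi\int_0^{\pi/2}\cot(v)\sin(2vz)\,dv$. Integrate $\cot(v)e^{2\mathrm ivz}$ around the half-strip $0<\Re v<\pi/2$, $\Im v>0$, indented at the origin. The imaginary axis contributes a real number, and the indentation contributes $\mathrm i\pi/2$ in the limit. On the right side, $\cot(\pi/2+\mathrm is)=-\mathrm i\tanh s$. Taking imaginary parts gives
\[
1-g_\pi(z)=\frac2\pi\sin(\pi z)\int_0^\infty\tanh(s)\,e^{-2sz}\,ds .
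\]
Using $\tanh s\le\min\{1,s\}$, we get $|1-g_\pi(z)|\le\min\{1,1/(2\pi z^2)\}$, which implies the pointwise bound. Since $\int_0^\infty|\sin\pi z|\,e^{-2sz}dz=\pi\coth(s)/(\pi^2+4s^2)$, we also get
\[
\int_0^\infty|1-g_\pi(z)|\,dz=\int_0^\infty\frac{2\,ds}{\pi^2+4s^2}=\frac12 .\qedhere
\]
\end{proof}

\section{Proofs for the Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:degree}]
We may assume $\E|q(Z)|\le2$, since otherwise the error is at least $1$. We first show that $q$ is almost orthogonal to all frequencies above $\sqrt{2p}$. Write $\E[q(Z)e^{\mathrm i\omega Z}]=Q(\omega)e^{-\omega^2/2}$, where $Q$ is a polynomial of degree at most $p$. This has modulus at most $2$ for real $\omega$. The function
\[
F(u)=Q\bigl(\sqrt{p/2}\,(u+u^{-1})\bigr)\,u^{-p}\exp\bigl(-\tfrac p2(1+u^{-2})\bigr)
\]
is holomorphic on $|u|\ge1$, including at infinity. At $u=e^{\mathrm i\vartheta}$ its modulus is $|Q(\omega)|e^{-\omega^2/2}$ with $\omega=\sqrt{2p}\cos\vartheta$. By the maximum principle, $|F|\le2$ on $|u|\ge1$. Taking $u=e^s$ with $s>0$ and $\omega=\sqrt{2p}\cosh s$ gives
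\[
\bigl|\E[q(Z)e^{\mathrm i\omega Z}]\bigr|\le2\exp\bigl(-p(\tfrac12\sinh2s-s)\bigr).
\]
Fix $\gamma>0$ and put $\Lambda=(1+\gamma)\sqrt{2p}$. The ratio $(\frac12\sinh2s-s)/\cosh^2s$ is positive for $s>0$ and tends to $1$. So for $\omega\ge\Lambda$ the right side is at most $2e^{-c_\gamma\omega^2}$, where $c_\gamma>0$ depends only on $\gamma$.

Now consider the square wave $\sigma(z)=\sgn\sin(\Lambda z)=\frac4\pi\sum_{j\text{ odd}}\sin(j\Lambda z)/j$. Its partial sums are uniformly bounded, so we may take expectations term by term. This gives $|\E[q(Z)\sigma(Z)]|=O(e^{-2c_\gamma p})$ as $p\to\infty$.

On the other hand, $\int_0^z\sigma=T(\Lambda z)/\Lambda$, where $T$ is a fixed periodic function with mean $\pi/2$. Let $\varphi$ be the standard normal density. Integration by parts and the Riemann--Lebesgue lemma give
\[
\E[\sgn(Z)\sigma(Z)]=\frac2\Lambda\int_0^\infty T(\Lambda z)\,z\varphi(z)\,dz=(1+o(1))\frac{\pi\varphi(0)}\Lambda=\frac{1+o(1)}{1+\gamma}\cdot\frac12\sqrt{\frac\pi p}.
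\]
Since $\E|\sgn(Z)-q(Z)|\ge\E[(\sgn(Z)-q(Z))\sigma(Z)]$ and $\gamma$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Put $\gamma=\zeta/3$ and $p=\lfloor(1-\gamma)\pi/(16\alpha^2)\rfloor$. For small $\alpha$, Lemma~\ref{lem:degree} shows that $\sgn$ is at $L_1$ distance at least $(2+\gamma/2)\alpha$ from the polynomials of degree at most $p$. By the Hahn--Banach theorem, there is $\psi\colon\R\to[-1,1]$ that is orthogonal to these polynomials and has $\E[\psi(Z)\sgn(Z)]\ge(2+\gamma/2)\alpha$.

For a unit vector $v$, let $P_v$ have Gaussian marginal and conditional label mean $r_v(x)=\psi(v\cdot x)$. Comparing with $\sgn(v\cdot x)$ shows that any classifier $h$ with error at most $\OPT+\alpha$ under $P_v$ has $\ip h{r_v}\ge\gamma\alpha/2$.

Two random unit vectors satisfy $|v\cdot v'|>d^{-(1-\gamma)/2}$ with probability at most $2e^{-d^\gamma/2}$. So there are $N=\lfloor e^{d^\gamma/5}\rfloor$ unit vectors with no such pair. The Hermite expansion of $\psi$ starts above degree $p$, so distinct members of this family satisfy
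\[
|\ip{r_v}{r_{v'}}|\le|v\cdot v'|^{p+1}\le\chi:=d^{-(1-\gamma)^2\pi/(32\alpha^2)}.
\]
We may assume $t^{-2}=d^{(1-\zeta)\pi/(32\alpha^2)}$, since a smaller tolerance only helps the algorithm. For large $d$ we then have $t^2\ge2\chi$ and $t<\gamma\alpha/2$.

Suppose $|f|\le1$ and $|\ip f{r_v}|>t$ for $k$ members of the family. Pairing $f$ with a signed sum of these $r_v$ gives $k^2t^2\le k+k^2\chi$. Hence $k\le2/t^2$.

Let $P_0$ have Gaussian marginal and independent uniform labels. A query $F$ satisfies $\E_{P_v}F-\E_{P_0}F=\ip f{r_v}$, where $f=(F(\cdot,1)-F(\cdot,-1))/2$. Let the oracle answer $\E_{P_0}F$ whenever that is a legal answer. Fix the coins of an algorithm making at most $q$ queries, and consider its run when all answers come from $P_0$. For all but $2(q+1)/t^2$ members $v$, this is also its run under $P_v$, and its output $h$ has $\ip h{r_v}\le t$ and therefore fails. Averaging over the coins and over $v$ gives $q+1\ge Nt^2/4$. For large $d$ this implies $q\ge\exp(d^{\zeta/4})$.
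\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:packing}]
We use a packing argument as in~\cite{HT}. Take $N=e^{\Omega(d)}$ unit vectors with pairwise inner products at most $1/2$. The halfspaces $h_v=\sgn(v\cdot x)$ then pairwise disagree on measure at least $1/3$. Let $P_v$ have conditional label mean $8\alpha h_v$. The excess error of $h$ under $P_v$ is $8\alpha\Pr[h\ne h_v]$. So the sets $\mathcal G_v=\{h:\Pr[h\ne h_v]\le1/8\}$ of successful outputs are disjoint.

Let $P_0$ have independent uniform labels. We can couple $n$ samples from $P_v$ with $n$ samples from $P_0$ so that each example differs with probability $4\alpha$. By Markov's inequality, at most $16\alpha n$ examples differ with probability at least $3/4$. By group privacy, the learner run on $P_0$ outputs a member of $\mathcal G_v$ with probability at least $e^{-16\eps\alpha n}(1/2-1/4)$. Summing over $v$ gives $Ne^{-16\eps\alpha n}\le4$, so $n=\Omega(d/(\eps\alpha))$.
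\end{proof}

\end{document}
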